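\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GM}{\mathbb{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\vecb}{\mathbf{b}}
\newcommand{\vecg}{\mathbf{g}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\MA}{\mathrm{MA}}
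\newcommand{\SR}{\mathrm{SR}}
\newcommand{\CRP}{\mathrm{CRP}}
\newcommand{\IA}{\mathrm{IA}}

\begin{document}

\title{Universalization of Nonlinear Investment Strategies\\ with Sharp Bounds on Relative Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{regret} of an online investor is the logarithm of the factor by which the investor trails a strategy whose parameters are tuned in hindsight. Akcoglu, Drineas, and Kao proved that the regret over $n$ days can be kept to $o(n)$ if the parameters range over a product of simplices and the derivatives of the strategy grow at most linearly with time. We determine the optimal worst-case regret in their framework for every order of smoothness $s\in[1,2]$, assuming that the horizon and the smoothness bounds are known. With $d$ parameters and a sufficiently long horizon, our upper and lower bounds differ by $\Oh(d)$; for a fixed smoothness bound the leading term is $\frac ds\log n$. Holdings may vanish, and returns need not be log-concave. For fixed numbers of stocks and simplices and a fixed smoothness bound, regret $o(n)$ can be guaranteed exactly when $d=o(n)$ if $s=1$, and exactly when $\log d=o(n)$ if $s>1$. In the latter case any fixed average daily regret is attained with a number of evaluations of the strategy that is polynomial in $d$. We also replace linear growth of the derivatives by a necessary and sufficient growth condition. Finally, we show that the exact minimax bound of Ordentlich and Cover for a known horizon extends from constantly rebalanced portfolios to every strategy on a simplex whose daily returns are subhomogeneous, a condition that requires neither concavity nor differentiability.
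\end{abstract}

\section{Introduction}
\label{section-intro}

How much does an investor lose by not knowing how to tune a trading rule? An \emph{investment strategy} turns market information and a vector of parameters into an allocation of wealth. The best parameters are known only after the fact. The \emph{regret} of an online algorithm is the logarithm of the ratio between the wealth that those parameters would have earned and the wealth that the algorithm earns. A \emph{universalization} of the strategy is an algorithm whose regret over $n$ days is at most $o(n)$ in every market.

The best understood example is the \emph{constantly rebalanced portfolio} ($\CRP$), whose parameters are the proportions of wealth held in $m$ stocks. Cover \cite{Cover} universalized it, and Ordentlich and Cover \cite{CO,OC} found the exact optimal regret, which is $\frac{m-1}{2}\log n+\Oh(1)$ for fixed $m$. Regret of this order can be achieved in polynomial time \cite{KV,JOG}, and according to a recent preprint even at a daily cost independent of $n$ \cite{JSS}. These results use the fact that the holdings are linear in the parameters. Cross and Barron \cite{CB} studied parameterized portfolios that depend on the past.

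Akcoglu, Drineas, and Kao \cite{ADK} considered nonlinear strategies. Their parameters range over a product of $\ell$ simplices with $k$ vertices each, a set of dimension $d=(k-1)\ell$. Their main theorem says that a strategy is universalizable if the partial derivatives of its holdings on day $t$ are $\Oh(t+1)$. The proof gives regret $4k\ell\log n$ plus a term independent of $n$. They observed that the dimension may grow almost as fast as $n/\log n$, and they gave a polynomial-time implementation for strategies that are affine in the parameters. They also asked for a version of their theorem that contains the known bounds for $\CRP$ as a special case.

The sharpest later bounds that we know for general nonlinear families concern prediction under logarithmic loss, which is the case where one stock pays off each day. For binary outcomes and Lipschitz families on a $d$-dimensional Euclidean ball, Wu, Heidari, Grama, and Szpankowski \cite{WHGS} proved an upper bound of $d\log(n/d)+\Oh(d)$ and a lower bound that is smaller by $\Oh(d\log\log n)$. The leading term drops to $\frac d2\log n$ if the predictions are bounded away from zero \cite[Section 9.10]{CBL} or if their logarithms have bounded Hessians \cite{WHGS}. Both conditions exclude any strategy that can move smoothly out of a stock altogether, including $\CRP$. The general entropy bounds of \cite{BFR,JPR} allow vanishing predictions but lose constant or logarithmic factors. Finer results exist for models such as logistic and probit regression \cite{Shamir,DJS}.

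This paper gives sharp forms of the theorem of \cite{ADK}. In Section~\ref{section-strategies} we grade strategies by an order of smoothness $s\in[1,2]$ and a bound $L_t$ for day $t$. The hypothesis of \cite{ADK} falls under $s=1$, and $s=2$ covers bounded first and second derivatives. In Section~\ref{section-universalization} we show that the regret is governed by $A=(m\sum_{t<n}L_t)^{1/s}$. An algorithm that knows $s$, $n$, and the $L_t$ achieves
\[
d\log\frac Ak+\Oh(d)\quad\text{if }A\ge k,
\qquad\quad
\Oh\Big(\ell A\log^{1-1/s}\frac{ek}{A}\Big)\quad\text{if }\log^{1/s}(ek)\le A\le k .
\]
For constant $L_t$, the first bound is optimal up to an additive $\Oh(d)$ once $n$ exceeds a constant times $d\log^2(eA/k)$. The second is optimal up to constants whenever it is at most $n$. For $s=1$ the upper bound is the covering argument of \cite{WHGS}, and our contribution is a lower bound with no $d\log\log n$ loss. For $s>1$ the upper bound divides the leading coefficient by $s$ and allows $e^{o(n)}$ parameters.

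In the same section we show that, for fixed $m$, $k$, and $\ell$, the bounds $L_t$ guarantee universalizability if and only if, for every $\eta>0$, the days with $L_t>e^{\eta t}$ have density zero. We then address the question of \cite{ADK} with a second algorithm. For a known horizon, it attains the exact bound of \cite{OC} for every strategy on a simplex whose daily returns satisfy one elementary inequality. In Section~\ref{section-computation} we show that for $s>1$, and for fixed $m$, $\ell$, smoothness bound, and average daily regret, polynomially many evaluations of the strategy suffice, with no log-concavity assumption. For $s=1$, exponentially many may be needed. Section~\ref{section-further} lists some open problems.

\section{Smooth Investment Strategies}
\label{section-strategies}

We use the model of \cite{ADK}. There are $m\ge2$ stocks. For $k\ge2$ and $\ell\ge1$, let
\[
\calW_k=\Big\{\vecw\in[0,1]^k \;\Big|\; \sum_{j=1}^k w_j=1\Big\},
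\qquad \bbW=\calW_k^\ell,\qquad d=(k-1)\ell .
\]
At the start of day $t\ge0$, a strategy $S$ supplies a map $S_t:\bbW\to\calW_m$, called its \emph{investment description}. Run with parameters $\vecw$, the strategy holds a fraction $S_{ti}(\vecw)$ of its wealth in stock $i$. The map $S_t$ may depend in any way on past prices and on other information available that morning.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, logarithms are natural, and $s\in[1,2]$ is fixed. The letters $C$ and $c$ denote positive constants that depend only on $s$ and may change from line to line. The same holds for the constants in $\Oh(\cdot)$, except where other quantities are declared fixed.

A real function $f$ on a convex set is \emph{$(s,L)$-smooth} if for each point $\vecw$ there is a vector $\vecg$ with $\|\vecg\|_\infty\le L$ such that
\begin{equation}
\label{equation-smooth}
|f(\vecw')-f(\vecw)-\vecg\cdot(\vecw'-\vecw)|\le L\|\vecw'-\vecw\|^s
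\quad\text{for all }\vecw' .
\end{equation}
A strategy is \emph{$(s,L_t)$-smooth} if every $S_{ti}$ is $(s,L_t)$-smooth, whatever the market does. We allow $L_t=\infty$, which means that nothing is assumed about day $t$.

\begin{remark}
If the first partial derivatives of $f$ are at most $L$ in absolute value, then $f$ is $(1,L)$-smooth, with $\vecg=0$. Thus the hypothesis of \cite{ADK} gives $s=1$ and $L_t=c_0(t+1)$ for some $c_0$. If $f$ is $C^2$ and its second partial derivatives obey the same bound, then $f$ is $(2,L)$-smooth.
\end{remark}

We will apply our results to the following examples from \cite{ADK}.

\subsection{Trading Strategies}

Here $m=2$, and the two investments are a long and a short position in one stock. It suffices to give the fraction of wealth held long.

\paragraph{$\MA[k]$: Moving Average Cross-over.}
The parameters $(\vecw_F,\vecw_S)\in\calW_k^2$ define two averages of the last $k$ normalized prices $\vecv_t\in(0,1]^k$. The long fraction is $g((\vecw_F-\vecw_S)\cdot\vecv_t)$, for an allocation function $g:[-1,1]\to[0,1]$.

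\paragraph{$\SR[k]$: Support and Resistance Breakout.}
The parameter $\vecw\in\calW_k$ averages the recent maxima $\overline\vecv_t\in(0,1]^k$ and minima $\underline\vecv_t\in(0,1]^k$ of the price. At price $p_t$ the long fraction is $h(p_t-\vecw\cdot\overline\vecv_t,\;p_t-\vecw\cdot\underline\vecv_t)$, for an allocation function $h$ with values in $[0,1]$.

\subsection{Portfolio Strategies}

\paragraph{$\CRP$: Constantly Rebalanced Portfolio.}
Here $\bbW=\calW_m$ and $\CRP_t(\vecw)=\vecw$.

\paragraph{$\IA[k]$: Indicator Aggregation.}
Stock $i$ has indicators $\vecv_{ti}\in(0,1]^k$, scaled so that each indicator equals $1$ for some stock. With $\vecb_t=\sum_i\vecv_{ti}\in[1,m]^k$, the holdings are $\IA_{ti}(\vecw)=(\vecw\cdot\vecv_{ti})/(\vecw\cdot\vecb_t)$ for $\vecw\in\calW_k$.

\section{Optimal Universalization of Investment Strategies}
\label{section-universalization}

\subsection{Regret Defined}

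On day $t$ the values of the stocks are multiplied by the entries of a \emph{return vector} $\vecx_t\in(0,\infty)^m$. The daily and cumulative returns of $S$ are
\[
r_t(\vecw)=S_t(\vecw)\cdot\vecx_t,\qquad \Ret_n(\vecw)=\prod_{t=0}^{n-1}r_t(\vecw).
\]
An online algorithm $U$ chooses $U_t\in\calW_m$ after learning $S_t$ and before learning $\vecx_t$. Its return is $\Ret_n(U)=\prod_{t<n}U_t\cdot\vecx_t$, and its regret is
\[
\Reg_n(U)=\sup_{\vecw\in\bbW}\log\Ret_n(\vecw)-\log\Ret_n(U).
\]
It \emph{universalizes} $S$ if $\limsup_n\Reg_n(U)/n\le0$ in every market.

\subsection{General Techniques for Smooth Strategies}

Our algorithm $\U_M(S)$ depends on an integer $M\ge1$. It uses a finite set $G_M\subset\calW_k$ and a constant $C_0=C_0(s)$, both given by Lemma~\ref{lemma-grid} below. Put
\[
\varepsilon_t=C_0\,\ell L_t\,\frac{\min(M,k)}{M^s},
\qquad
\bar S_{ti}(\vecw)=
\begin{cases}
\dfrac{S_{ti}(\vecw)+\varepsilon_t}{1+m\varepsilon_t}&\text{if }m\varepsilon_t\le\log m,\\[8pt]
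1/m&\text{otherwise.}
\end{cases}
\]
The algorithm opens one account for each $\vecw\in G_M^\ell$, funds the accounts equally, and lets account $\vecw$ follow $\bar S(\vecw)$. Adding a small amount to every holding is an idea used in \cite{ADK,WHGS}. In \cite{WHGS} the amount added is the error made by moving to the nearest grid point. We show that for $s>1$ and a suitable grid, a much smaller amount is enough.

\begin{theorem}
\label{theorem-main}
Let $S$ be $(s,L_t)$-smooth. For all $M$ and $n$, and in every market,
\begin{equation}
\label{equation-main}
\Reg_n(\U_M(S))\le
\ell\log\left[k^2\binom{M+k-1}{k-1}\right]
+\sum_{t=0}^{n-1}\min\left\{C_0\,\ell mL_t\frac{\min(M,k)}{M^s},\ \log m\right\}.
\end{equation}
If $A=(m\sum_{t<n}L_t)^{1/s}$ is finite, then for a choice of $M$ depending on $A$, $k$, and $s$, the regret is at most
\begin{enumerate}
\item[(a)] $d\log(A/k)+Cd$, if $A\ge k$;
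\item[(b)] $C\ell A\log^{1-1/s}(ek/A)$, if $\log^{1/s}(ek)\le A\le k$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. We will round the best parameters to the grid at random, as in Maurey's empirical method \cite{Pisier} and in Shamir's analysis of logistic regression \cite{Shamir}. The difficulty is that the logarithm of a holding has no bounded derivatives. The first lemma frees us to round the coordinates independently.

Fix a $C^2$ function $\chi:\R\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $(\frac12,3)$.

\begin{lemma}
\label{lemma-extension}
Let $f$ be $(s,L)$-smooth on $\calW_k$, with minimum $f_0$. Then $f\le f_0+6L$, and
\[
F(\vecu)=f_0+\chi(\|\vecu\|)\big(f(\vecu/\|\vecu\|)-f_0\big),\qquad F(0)=f_0,
\]
is $(s,CL)$-smooth on $[0,\infty)^k$.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{equation-smooth}), since $\calW_k$ has diameter $2$. For the second we may assume $f_0=0$. Take $\vecu$ and $\vecu'=\vecu+\vecv$ in the orthant, and let $r=\|\vecv\|$ and $\sigma=\sum_jv_j=\|\vecu'\|-\|\vecu\|$.

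If $\|\vecu\|<\frac12$, then $\chi$ and $\chi'$ vanish at $\|\vecu\|$. Hence $0\le F(\vecu')\le CL\min(1,r^2)\le CLr^s$, and the zero vector serves in (\ref{equation-smooth}).

Otherwise let $\vecw=\vecu/\|\vecu\|$, let $\vecg$ be the vector for $f$ at $\vecw$, and define the linear functional
\[
\Lambda(\vecv)=\chi(\|\vecu\|)\,\vecg\cdot\frac{\vecv-\sigma\vecw}{\|\vecu\|}+\chi'(\|\vecu\|)f(\vecw)\sigma .
\]
Its coefficients are $\Oh(L)$. If $r>\frac14$, then $F(\vecu)$, $F(\vecu')$, and $\Lambda(\vecv)$ are all $\Oh(Lr^s)$. If $r\le\frac14$, then $\vecu'/\|\vecu'\|-\vecw=(\vecv-\sigma\vecw)/\|\vecu'\|$. This vector has norm at most $8r$, and it is within $16r^2$ of $(\vecv-\sigma\vecw)/\|\vecu\|$. Multiplying the first-order expansions of $f$ and $\chi$ gives $F(\vecu')=F(\vecu)+\Lambda(\vecv)+\Oh(Lr^s)$.
\end{proof}

Write $\GM[Y]=\exp\E\log Y$ for the geometric mean of a positive random variable. The next lemma is the main step. It uses the principle behind Glaeser's inequality \cite{Glaeser}: a smooth nonnegative function cannot be steep where it is small. We need a form of this principle that is independent of the dimension and remains valid on the boundary of the orthant.

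\begin{lemma}
\label{lemma-rounding}
Let $F\ge0$ be $(s,L)$-smooth on $[0,\infty)^k$ and constant on $\{\|\vecu\|\ge3\}$, and let $0<\theta\le\frac14$. Let $X$ have independent coordinates $X_j\in\{a_j,b_j\}$, where $0\le a_j\le b_j$ and $(b_j-a_j)^s\le\theta b_j$. If $\bar\vecu=\E X$ satisfies $\|\bar\vecu\|\le2$, then
\[
\GM[F(X)+3601L\theta]\ge F(\bar\vecu).
\]
\end{lemma}

\begin{proof}
By scaling, assume $L=1$. Let $\delta_j=b_j-a_j$. From $\delta_j^s\le\theta(2+\delta_j)$ we get $\delta_j\le1$, and then $\delta_j^s\le3\theta$. For a value $\vecu$ of $X$, let $\vecu^j$ be the result of switching coordinate $j$ to its other value. Let $p_j(\vecu)=\Pr(X_j\ne u_j)$. If $u_j=b_j$, then $\delta_j^s\le\theta u_j$. If $u_j<b_j$, then $p_j(\vecu)b_j\le\bar u_j$. In both cases
\begin{equation}
\label{equation-weights}
p_j(\vecu)\,\delta_j^s\le\theta(u_j+\bar u_j).
\end{equation}

We first bound the mean. By Jensen's inequality, $\E|X_j-\bar u_j|^s\le\E[p_j(X)]\delta_j^s\le2\theta\bar u_j$. Replace the coordinates of $\bar\vecu$ by those of $X$ one at a time, and apply (\ref{equation-smooth}) at each step. The linear terms have mean zero, so
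\begin{equation}
\label{equation-bias}
\E F(X)\ge F(\bar\vecu)-4\theta .
\end{equation}

Next let $Y=\sqrt{F+\theta}$ and $\nu=180\theta$. We claim that for every value $\vecu$ of $X$ and all numbers $p_j\in[0,1]$,
\begin{equation}
\label{equation-glaeser}
\sum_jp_j\delta_j^s\le6\theta
\quad\Longrightarrow\quad
\sum_jp_j\big(Y(\vecu)-Y(\vecu^j)\big)_+^2\le\nu .
\end{equation}
Let $\vecg$ be the vector for $F$ at $\vecu$, and set
\[
\Delta_j=u^j_j-u_j,\qquad \alpha_j=(-g_j\Delta_j)_+\le\delta_j,\qquad
B=\sum_jp_j\alpha_j^2,\qquad v_j=\frac{p_j\alpha_j\Delta_j}{36\theta}.
\]
If $v_j<0$, then $u_j=b_j$ and $|v_j|\le\delta_j^2/\theta\le\delta_j^s/\theta\le u_j$. So $\vecu+\vecv$ lies in the orthant. We have $\vecg\cdot\vecv=-B/(36\theta)$ and $\sum_jp_j\delta_j^2\le(3\theta)^{2/s-1}\cdot6\theta\le18\theta^{2/s}$. By the Cauchy--Schwarz inequality,
\[
\|\vecv\|^s\le\theta+\theta^{1-2/s}\|\vecv\|^2
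\le\theta+\theta^{1-2/s}\,\frac{18\theta^{2/s}B}{(36\theta)^2}
=\theta+\frac{B}{72\theta}.
\]
Therefore $0\le F(\vecu+\vecv)\le F(\vecu)+\theta-B/(72\theta)$, which says that $B\le72\theta Y(\vecu)^2$. Since $F(\vecu)-F(\vecu^j)\le\alpha_j+\delta_j^s$,
\[
\sum_jp_j\big(F(\vecu)-F(\vecu^j)\big)_+^2\le2B+36\theta^2\le180\theta\,Y(\vecu)^2 .
\]
Now (\ref{equation-glaeser}) follows from $(Y(\vecu)-Y(\vecu^j))_+\le(F(\vecu)-F(\vecu^j))_+/Y(\vecu)$.

We use (\ref{equation-glaeser}) twice. Taking one weight equal to $1$ and the rest $0$ gives $Y(\vecu)-Y(\vecu^j)\le\sqrt\nu$. Taking $p_j=p_j(\vecu)$ and using (\ref{equation-weights}) gives $\sum_jp_j(\vecu)(Y(\vecu)-Y(\vecu^j))_+^2\le\nu$ when $\|\vecu\|\le4$. When $\|\vecu\|>4$ this sum is zero, because every $\|\vecu^j\|$ exceeds $3$.

Let $\mu=\E Y(X)$ and $\xi=Y(X)-\mu$, and let $\xi_j$ be the value of $\xi$ after $X_j$ is resampled. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by half the sum, over $j$, of its mean squared change when variable $j$ is resampled. As $\xi$ and $\xi_j$ are exchangeable, it gives $\E\xi^2\le\sum_j\E(\xi-\xi_j)_+^2\le\nu$ and
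\[
\Var(\xi^2)\le\sum_j\E\big[(\xi-\xi_j)_+^2(\xi+\xi_j)^2\big]\le\nu\,\E\big(2|\xi|+\sqrt\nu\big)^2\le9\nu^2 .
\]
Thus $\E\xi^4\le10\nu^2$.

Finally, let $J=Y(X)^2+20\nu=F(X)+3601\theta$ and $J_0=\mu^2+20\nu$. Then $\E J\ge J_0$ and $J-J_0=\xi(2Y(X)-\xi)$, so
\[
\E\frac{(J-J_0)^2}{J}\le\E\Big[8\xi^2+\frac{\xi^4}{10\nu}\Big]\le9\nu .
\]
Take expectations in $\log\frac{J}{J_0}\ge\frac{J-J_0}{J}=\frac{J-J_0}{J_0}-\frac{(J-J_0)^2}{JJ_0}$. This yields
\[
\GM[J]\ge J_0e^{-9\nu/J_0}\ge J_0-9\nu=\mu^2+11\nu .
\]
By (\ref{equation-bias}), $F(\bar\vecu)\le\mu^2+\nu+3\theta$, and the lemma follows.
\end{proof}

\begin{lemma}
\label{lemma-grid}
There is a constant $C_0=C_0(s)$ with the following property. For $M\ge1$ and $\kappa=\min(M,k)$, there is a set $G_M\subset\calW_k$ of at most $k^2\binom{M+k-1}{k-1}$ points, and for each $\vecw\in\calW_k$ a random point $W\in G_M$, such that
\[
\GM\big[f(W)+C_0L\kappa/M^s\big]\ge f(\vecw)
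\]
for every $L>0$ and every nonnegative $(s,L)$-smooth function $f$ on $\calW_k$.
\end{lemma}

\begin{proof}
For $s=1$, take the points whose coordinates are multiples of $1/M$. One of them is within $\min(2,k/M)\le2\kappa/M$ of $\vecw$, and $f$ is $2L$-Lipschitz.

For $s>1$, let $q=s/(s-1)$, $\eta=3\kappa^{q-1}/M^q$, and $\theta=3q^2\kappa/M^s$. Call the numbers $\eta i^q$, for $i=0,1,2,\ldots$, \emph{levels}. Consecutive levels $a<b=\eta i^q$ satisfy
\[
(b-a)^s\le(\eta qi^{q-1})^s=q^s\eta^{s-1}b\le\theta b .
\]
Let $G_M$ consist of the points $\vecu/\|\vecu\|$, where one coordinate of $\vecu$ lies in $\{\frac1k,\frac2k,\ldots,1\}$ and the other $k-1$ are levels $\eta i_j^q$ with $\sum_ji_j\le M$. This set has at most the stated size.

If $\theta>\frac14$, any $W$ will do, since $f$ varies by at most $6L$. Otherwise let $w_{j^*}\ge1/k$ be a largest coordinate of $\vecw$. Choose $\lambda\in[1,2)$ with $\lambda w_{j^*}=\lceil kw_{j^*}\rceil/k$, and put $\bar\vecu=\lambda\vecw$. Form $X$ by keeping coordinate $j^*$ of $\bar\vecu$ and rounding the others, independently and without bias, to adjacent levels $\eta i_j^q$.

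If $\|X\|\le3$, then $\sum_ji_j^q\le M^q/\kappa^{q-1}$. This implies $\sum_ji_j\le M$: use $i_j\le i_j^q$ when $\kappa=M$, and H\"older's inequality when $\kappa=k$. In this case let $W=X/\|X\|\in G_M$. If $\|X\|>3$, let $W$ be a fixed point of $G_M$.

The extension $F$ of Lemma~\ref{lemma-extension} satisfies $F(\bar\vecu)=f(\vecw)$ and $0\le F(X)\le f(W)$. Lemma~\ref{lemma-rounding} now gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem-main}]
Fix the maps $S_t$ and the vectors $\vecx_t$ that actually occur, and fix $\vecw\in\bbW$. Round the $\ell$ components of $\vecw$ independently by Lemma~\ref{lemma-grid} to obtain $W\in G_M^\ell$. The law of $W$ depends only on $\vecw$.

Fixing all components but one, or adding a positive constant, preserves nonnegativity and smoothness. We may therefore apply the lemma to one component after another, which gives $\GM[S_{ti}(W)+\varepsilon_t]\ge S_{ti}(\vecw)$ whenever $L_t$ is finite. With $\beta_t=\min(m\varepsilon_t,\log m)$, both cases of the definition of $\bar S$ then satisfy
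\[
\GM[\bar S_{ti}(W)]\ge e^{-\beta_t}S_{ti}(\vecw).
\]
The function $(y_i)\mapsto\log\sum_ix_{ti}e^{y_i}$ is convex, so by Jensen's inequality
\[
\GM[\bar S_t(W)\cdot\vecx_t]\ge\sum_ix_{ti}\,\GM[\bar S_{ti}(W)]\ge e^{-\beta_t}r_t(\vecw).
\]
Geometric means multiply. Hence some account grows by a factor of at least $e^{-\sum_t\beta_t}\Ret_n(\vecw)$. That account started with wealth $|G_M|^{-\ell}$, which proves (\ref{equation-main}).

The sum in (\ref{equation-main}) is at most $C_0\ell\min(M,k)(A/M)^s$. For (a), take $M=\lceil A\rceil$. The sum is then at most $2C_0d$, and $\binom{M+k-1}{k-1}\le(4eA/k)^{k-1}$.

For (b), let $\lambda=\log(ek/A)\in[1,\log(ek)]$ and $M=\lfloor A\lambda^{-1/s}\rfloor$. Then $1\le M\le k$ and $M\ge\frac12A\lambda^{-1/s}$. The sum is $\Oh(\ell M\lambda)$. The first term of (\ref{equation-main}) is at most $3\ell M\log(2ek/M)$, which is also $\Oh(\ell M\lambda)$.
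\end{proof}

\begin{remark}
\label{remark-horizon}
The horizon enters only through $M$. If it is unknown, give a share $\frac1{(j+1)(j+2)}$ of the initial wealth to $\U_{2^j}(S)$ for each $j\ge0$. The resulting algorithm satisfies (\ref{equation-main}) for all $M=2^j$ at once, with an extra term $2\log(j+2)$. So (a) and (b) hold at all times, with an extra $\Oh(\log\log(A+3))$.
\end{remark}

\subsection{Matching Lower Bounds}
\label{subsection-lower}

\begin{theorem}
\label{theorem-lower}
Given $n$, $m$, $k$, $\ell$, and $L>0$, let $A=(mLn)^{1/s}$. In each case below there is an $(s,L)$-smooth strategy against which every algorithm has, in some market, regret at least
\begin{enumerate}
\item[(a)] $d\log(A/k)-Cd$, if $A\ge k$ and $n\ge Cd\log^2(eA/k)$;
\item[(b)] $c\min\{n,\ \ell A\log^{1-1/s}(ek/A)\}-1$, if $\log^{1/s}(ek)\le A\le k$.
\end{enumerate}
The maps $S_t$ do not depend on the market. They are $C^2$, and their first partial derivatives are bounded by $L$.
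\end{theorem}

As in \cite{WHGS}, we build the strategy from error-correcting codes and estimate its Shtarkov sum. To lose only $\Oh(d)$, we use a separate code for each binary digit of the parameters and make the losses summable. We begin with the standard reduction.

\begin{lemma}[after \cite{Shtarkov,OC}]
\label{lemma-shtarkov}
Suppose that the $S_t$ do not depend on the market, and let $Z=\sum_{y\in\{1,\ldots,m\}^n}\sup_\vecw\prod_{t<n}S_{ty_t}(\vecw)$. Every algorithm has regret at least $\log Z-\frac14$ in some market.
\end{lemma}

\begin{proof}
Let $\zeta=1/(4mn)$. In the market indexed by $y$, stock $y_t$ returns $1+\zeta$ on day $t$ and the others return $\zeta$. Summed over $y$, the returns of any algorithm total $(1+m\zeta)^n\le e^{1/4}$. The best returns of $S$ total at least $Z$.
\end{proof}

Fix a $C^2$ function $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A \emph{reader of width} $\gamma\in(0,1]$ consists of $P$ disjoint blocks of coordinates and $C^2$ functions $\psi_{pa}:\R^{k\ell}\to[0,1]$, one for each block $p$ and each letter $a$ of an alphabet of size $Q$. We require that $\psi_{pa}$ depend only on block $p$, that $\sum_a\psi_{pa}\le1$ on $\bbW$, and that the first and second partial derivatives of $\psi_{pa}$ be $\Oh(1/\gamma)$ and $\Oh(1/\gamma^2)$. For a word $z$ of length $P$ and a number $D\ge1$, let
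\[
H_z=\sum_{p=1}^P(1-\psi_{pz_p}),\qquad b_z=1-\psi(3H_z/D).
\]
We say that $\vecw$ \emph{spells} $z$ if $H_z(\vecw)=0$. In the next two lemmas, $\calK$ is a set of words with pairwise Hamming distances at least $D$.

\begin{lemma}
\label{lemma-bumps}
There is a constant $c_1\in(0,\frac12]$ such that, for $0<\omega\le c_1LD\gamma^s$ and $\calB\subseteq\calK$, the function $f_\calB=\omega\sum_{z\in\calB}b_z$ maps $\bbW$ into $[0,\omega]$, is $(s,L)$-smooth, and has first partial derivatives bounded by $L$. At a point spelling $z\in\calK$, it equals $\omega$ if $z\in\calB$ and $0$ otherwise.
\end{lemma}

\begin{proof}
Distinct $z,z'\in\calK$ satisfy $H_z+H_{z'}\ge D$ on $\bbW$. So a point of $\bbW$ lies in at most one of the closed sets $\{H_z\le D/3\}$, which contain the supports of the $b_z$. This gives the claims about values.

Because the blocks are disjoint, the first and second partial derivatives of $b_z$ are $\Oh(1/(D\gamma))$ and $\Oh(1/(D\gamma^2))$. For small $c_1$, those of $f_\calB$ are therefore bounded by $\frac12L\gamma^{s-1}$ and $L\gamma^{s-2}$. The Taylor remainder at distance $r$ is at most $L\min(\gamma^{s-1}r,\gamma^{s-2}r^2)\le Lr^s$.
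\end{proof}

\begin{lemma}
\label{lemma-transmit}
For each $T$ there are investment descriptions for $T$ days, with the regularity stated in Theorem~\ref{theorem-lower}, such that the following holds. At points $\vecw$ spelling $z\in\calK$, the product $\pi_z(y)=\prod_{t<T}S_{ty_t}(\vecw)$ depends only on $z$ and $y$, and
\[
\sum_y\max_{z\in\calK}\pi_z(y)\ge\frac{|\calK|}{1+|\calK|e^{-\rho T}},
\qquad\text{where }\rho=c\min(1,mLD\gamma^s).
\]
\end{lemma}

\begin{proof}
Let $m'=\lfloor m/2\rfloor$ and $\omega=\min(1/m',c_1LD\gamma^s)$. For $t<T$ and $1\le a\le m'$, choose independent uniformly random subsets $\calB_{ta}\subseteq\calK$. Set $S_{t,2a-1}=f_{\calB_{ta}}$ and $S_{t,2a}=1/m'-f_{\calB_{ta}}$. If $m$ is odd, the last stock is not held.

Say that $y$ \emph{rules out} $z$ on day $t$ if $y_t=2a-1$ and $z\notin\calB_{ta}$ for some $a$. Then $\pi_z(y)=0$. If $N(y)$ counts the words of $\calK$ that are never ruled out, it follows that
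\[
\sum_y\max_z\pi_z(y)\ge\sum_{z\in\calK}\E_{y\sim\pi_z}\frac1{N(y)} .
\]
Fix $z$, draw the subsets, and then draw $y$ from $\pi_z$. A word $z'\ne z$ is ruled out with probability $m'\omega/4\ge\rho$ on each day, independently across days. Hence $\E N\le1+|\calK|e^{-\rho T}$. By Jensen's inequality the bound holds on average over the subsets, and so it holds for some choice of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem-lower}]
Let $\Phi(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)$. For $0<\beta\le\frac12$, greedy selection gives a code with distance $D=\lceil\beta P\rceil$ that satisfies the Gilbert--Varshamov bound
\begin{equation}
\label{equation-gv}
\log|\calK|\ge P\big(\log Q-\beta\log(Q-1)-\Phi(\beta)\big).
\end{equation}

(a) Let $K\ge1$ be a large constant, $\delta=K/A$, and $I=\lfloor\log_2\frac1{2k\delta}\rfloor$. If $I\le0$, then $A<4Kk$, and the claim holds because the regret is zero when all returns are $1$. Otherwise define
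\[
\gamma_i=(3/2)^i\delta,\qquad\lambda_0=0,\qquad\lambda_{i+1}=2\lambda_i+\gamma_i,\qquad
E=\Big\{\sum_{i<I}z_i(\lambda_i+\gamma_i)\;\Big|\;z_i\in\{0,1\}\Big\}.
\]
The digits below position $i$ contribute at most $\lambda_i$ to a point of $E$. Also $\lambda_I\le2^{I+1}\delta\le1/k$, so $E\subset[0,1/k]$. Looking at the highest digit in which two points differ, we see that points with different $i$-th digits are at least $\gamma_i$ apart.

Interpolating with $\psi$ between consecutive points of $E$ thus gives a $C^2$ function $\phi_i:\R\to[0,1]$ that equals the $i$-th digit on $E$ and has derivatives $\Oh(1/\gamma_i)$ and $\Oh(1/\gamma_i^2)$. Treat each of the first $k-1$ coordinates of each simplex as a block. Then $\phi_i$ and $1-\phi_i$ form a binary reader of width $\gamma_i$ with $P=d$. Any values in $E$ for these $d$ coordinates extend to a point of $\bbW$.

For digit $i$, take $\beta_i=\frac14(\frac56)^i$ and a code $\calK_i$ as in (\ref{equation-gv}). Since $mL\delta^s=K^s/n$, Lemma~\ref{lemma-transmit} holds with
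\[
\rho_i=c\min\{1,\ (5/4)^iK^sd/n\}.
\]
Devote $T_i=\lceil(d+i+1)/\rho_i\rceil$ days to this digit. The total is
\[
\sum_{i<I}T_i\le C\sum_{i<I}(i+1)\Big(d+\Big(\frac45\Big)^i\frac n{K^s}\Big)\le CdI^2+\frac{Cn}{K^s},
\]
which is at most $n$ by the choice of $K$ and the assumption on $n$. Use a constant description on the remaining days.

As $|\calK_i|\le e^d$, the sum in Lemma~\ref{lemma-transmit} for digit $i$ is at least $|\calK_i|/(1+e^{-i-1})$. Every choice of one word from each $\calK_i$ is spelled by a single point of $\bbW$, so $Z$ is at least the product of these sums. Therefore
\[
\log Z\ge dI\log2-d\sum_{i\ge0}\Phi(\beta_i)-1\ge d\log(A/k)-Cd ,
\]
and Lemma~\ref{lemma-shtarkov} applies.

(b) For an integer $1\le M\le k/2$, choose in each simplex $M$ disjoint blocks of $Q=\lfloor k/M\rfloor$ coordinates. Write $w_{pa}$ for coordinate $a$ of block $p$, and let
\begin{equation}
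\label{equation-sparse-reader}
\psi_{pa}(\vecw)=\psi\Big(M\Big(2w_{pa}-\sum_{a'}w_{pa'}\Big)\Big).
\end{equation}
At a point of $\bbW$, at most one of these functions is positive in each block. They form a reader of width $1/M$ with $P=M\ell$. Every word is spelled by the point that puts weight $1/M$ on its letters.

Let $\lambda=\log(ek/A)$ and $M=\max\{1,\lfloor\frac12A\lambda^{-1/s}\rfloor\}$. Then $M\le k/2$ and $\frac14A\lambda^{-1/s}\le M\le A\lambda^{-1/s}$. Also $Q\ge\max\{2,k/(2A)\}$, so $\log Q\ge\lambda/4$. With $\beta=\frac14$, (\ref{equation-gv}) gives
\[
\log|\calK|\ge\tfrac16P\log Q\ge c\,\ell A\lambda^{1-1/s}.
\]
Apply Lemma~\ref{lemma-transmit} with $T=n$. Here
\[
\rho n\ge c\min\{n,\ \ell A^sM^{1-s}\}\ge c\min\{n,\ \ell A\lambda^{1-1/s}\},
\]
and $\log Z\ge\min\{\log|\calK|,\rho n\}-\log2$. Lemma~\ref{lemma-shtarkov} completes the proof.
\end{proof}

\begin{corollary}
\label{corollary-adk}
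Consider the strategies of \cite{ADK}, whose partial derivatives on day $t$ are bounded by $c_0(t+1)$. For all sufficiently large $n$, the best regret that can be guaranteed against them, given $n$ and $c_0$, is within $\Oh(d)$ of $d\log(c_0mn^2/k)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{theorem-main}(a) with $s=1$. For the lower bound, apply Theorem~\ref{theorem-lower}(a) to the last $\lfloor n/2\rfloor$ days with $L=c_0n/2$, and let all earlier returns be $1$.
\end{proof}

\subsection{Increasing the Derivatives and the Number of Parameters}

We first determine how fast the smoothness bounds may grow.

\begin{theorem}
\label{theorem-growth}
Fix $m$, $k$, $\ell$, and a sequence $L_t\in(0,\infty]$. Every $(s,L_t)$-smooth strategy has a universalization if and only if, for every $\eta>0$, the number of days $t<n$ with $L_t>e^{\eta t}$ is $o(n)$.
\end{theorem}

\begin{proof}
Suppose that the condition holds, and run the algorithm of Remark~\ref{remark-horizon}. Given $\eta$ and $n$, consider the power of two $M\in[e^{2\eta n},2e^{2\eta n})$. The first term of (\ref{equation-main}) and the cost of mixing total $2\eta dn+o(n)$. In the sum, the days with $L_t\le e^{\eta t}$ contribute $\Oh(ne^{-\eta n})$, and the other days contribute $o(n)$. Since $\eta$ is arbitrary, the algorithm is a universalization.

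Now suppose that the condition fails for some $\eta$. Consider the Cantor set of the numbers $\sum_{i\ge1}2z_i3^{-i}$ with $z_i\in\{0,1\}$. Points with different $i$-th digits are at least $3^{-i}$ apart. So there is an $(s,C9^i)$-smooth function $\phi_i:[0,1]\to[0,1]$ that equals $z_i$ on this set.

Define $S$ day by day, and let $j(t)$ be the number of digits used before day $t$. If $L_t\ge C9^i$ for $i=j(t)+1$, use digit $i$ by setting $S_t(\vecw)=(\phi_i(w_{11}),1-\phi_i(w_{11}),0,\ldots,0)$. Otherwise let $S_t$ be constant. If $j(t)$ were $o(t)$, every sufficiently late day with $L_t>e^{\eta t}$ would use a digit, which is a contradiction. Hence $\limsup_nj(n)/n>0$.

Take any algorithm. On a day that uses a digit, give return $1$ to whichever of the first two stocks it holds less of, and return $\frac12$ to all other stocks. On the other days let all returns be $1$. The algorithm's return is at most $(\frac34)^{j(n)}$, while one point of the Cantor set earns $1$ every day.
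\end{proof}

The permissible number of parameters changes abruptly at $s=1$.

\begin{corollary}
\label{corollary-dimension}
Fix $m$, $\ell$, and $L$, and let $k=k(n)$ depend on the known horizon $n$. Regret $o(n)$ can be guaranteed against all $(s,L)$-smooth strategies if and only if
\[
k=o(n)\quad\text{when }s=1,\qquad\qquad\log k=o(n)\quad\text{when }1<s\le2 .
\]
\end{corollary}

\begin{proof}
Here $A=(mLn)^{1/s}$. If $s=1$ and $k=o(n)$, Theorem~\ref{theorem-main}(a) gives $\Oh(k\log(n/k))=o(n)$. If $s>1$ and $\log k=o(n)$, then for large $n$ one of (a) and (b) applies. Both are $\Oh(n^{1/s}\log^{1-1/s}(ek))=o(n)$.

For necessity, note that lowering $L$ cannot make the problem harder. Neither can lowering $k$, since merging coordinates maps $\calW_k$ linearly onto a smaller simplex without increasing distances. If $s=1$ and $k\ge\beta n$ infinitely often, lower $k$ to $\lceil\beta n\rceil$ and $L$ to $\min(L,\beta/m)$. If $s>1$ and $\log k\ge\beta n$ infinitely often, we may assume $\beta\le mL/2$, and we lower $k$ to $\lceil e^{\beta n}\rceil$. In both cases Theorem~\ref{theorem-lower}(b) gives regret $\Omega(n)$ for these $n$.
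\end{proof}

\subsection{Attaining the Exact Bound for Constant Rebalancing}

Ordentlich and Cover \cite{OC} proved that the smallest regret that can be guaranteed against $\CRP$ on $k$ stocks, for a known horizon $n$, is $\log V_n(k)$. Here, with $0^0=1$,
\[
V_n(k)=\sum_{n_1+\cdots+n_k=n}\binom{n}{n_1,\ldots,n_k}\prod_{j=1}^k\Big(\frac{n_j}n\Big)^{n_j}\le2(n+1)^{(k-1)/2}.
\]
Each summand is at most $1$, so $V_n(k)\le\binom{n+k-1}{k-1}$. The question in \cite{ADK} asks for a general theorem that recovers this larger ratio. With a different algorithm we can recover $V_n(k)$ itself.

Call a positive function $r$ on $\bbW$ \emph{subhomogeneous} if
\begin{equation}
\label{equation-subhomogeneous}
r(\lambda\vecw+(1-\lambda)\vecz)\ge\lambda r(\vecw)
\qquad\text{for all }\vecw,\vecz\in\bbW\text{ and }\lambda\in[0,1].
\end{equation}
This is the property of $\CRP$ on which the argument of Blum and Kalai \cite{BK} rests, and that argument gives a ratio of order $n^d$. Positive concave functions are subhomogeneous, and so are sums, minima, and maxima of subhomogeneous functions. So is every $r$ whose logarithm is $\frac1{2\ell}$-Lipschitz, because $\bbW$ has diameter $2\ell$ and $e^{-(1-\lambda)}\ge\lambda$.

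\begin{theorem}
\label{theorem-exact}
For every strategy $S$ and horizon $n$, there is an algorithm whose regret is at most $\ell\log V_n(k)$ whenever the daily returns $r_0,\ldots,r_{n-1}$ are subhomogeneous. For $\ell=1$ this bound cannot be lowered in general, since it is the minimax regret for $\CRP$ on $k$ stocks.
\end{theorem}

The algorithm keeps a shrinking family of accounts. Each morning money flows between the accounts, and each account uses the proportions of its inflow as its parameters.

Let $\calT_N$ be the set of $\ell\times k$ arrays $\tau$ of nonnegative integers in which every row sums to $N$. For $\tau\in\calT_N$, let
\[
B_\tau(\vecw)=\prod_{\iota=1}^\ell\binom{N}{\tau_{\iota1},\ldots,\tau_{\iota k}}\prod_{j=1}^kw_{\iota j}^{\tau_{\iota j}},
\qquad\text{so that}\qquad
V:=\sum_{\tau\in\calT_n}\max_\vecw B_\tau(\vecw)=V_n(k)^\ell .
\]
For a \emph{label} $a\in\{1,\ldots,k\}^\ell$, let $e_a$ be the array with ones at the positions $(\iota,a_\iota)$ and zeros elsewhere. Initially, account $\tau\in\calT_n$ holds $\max_\vecw B_\tau(\vecw)/V$. On day $t$, with $N=n-t$, the algorithm takes two steps.
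\begin{enumerate}
\item For each label $a$, account $\tau\in\calT_N$ sends the fraction $\prod_\iota(\tau_{\iota a_\iota}/N)$ of its money, marked with $a$, to account $\tau-e_a\in\calT_{N-1}$. These fractions sum to $1$, and a fraction is zero if $\tau-e_a$ has a negative entry.
\item Account $\sigma\in\calT_{N-1}$ lets $v_{\iota j}$ be the fraction of its money whose label has $a_\iota=j$. This defines a point $\vecv\in\bbW$, and the account invests according to $S_t(\vecv)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{theorem-exact}]
Fix $\vecw\in\bbW$. We show by induction that after $t$ days each account $\tau\in\calT_{n-t}$ holds at least $\Ret_t(\vecw)B_\tau(\vecw)/V$. This is true for $t=0$.

For $\sigma\in\calT_{N-1}$ and every label $a$,
\[
B_{\sigma+e_a}(\vecw)\prod_{\iota}\frac{\sigma_{\iota a_\iota}+1}{N}=B_\sigma(\vecw)\prod_\iota w_{\iota a_\iota}.
\]
Put $b=\Ret_t(\vecw)B_\sigma(\vecw)/V$. By the induction hypothesis, account $\sigma$ receives at least $b\prod_\iota w_{\iota a_\iota}$ with label $a$. Let $y>0$ be its total receipts. Summing over all labels gives $y\ge b$. Summing over the labels with $a_\iota=j$ gives $yv_{\iota j}\ge bw_{\iota j}$.

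Thus $\vecv=\lambda\vecw+(1-\lambda)\vecz$ with $\lambda=b/y\in[0,1]$ and some $\vecz\in\bbW$. By (\ref{equation-subhomogeneous}), the account ends the day with
\[
y\,r_t(\vecv)\ge b\,r_t(\vecw)=\Ret_{t+1}(\vecw)B_\sigma(\vecw)/V .
\]
This completes the induction. After $n$ days only the account $\tau=0$ remains, and $B_0=1$.
\end{proof}

\begin{remark}
The transfers between accounts are essential. Fix $k$, let $\ell=1$, and suppose that $r_t(\vecw)=e^{-\|\vecw-\vecw^*\|/2}$ on every day. This function is subhomogeneous, and it is the return of a two-stock strategy when $\vecx_t=(1,\frac13)$. For any distribution $\mu$ chosen in advance, the average of $\int\Ret_n\,d\mu$ over a uniformly random $\vecw^*$ is $\Oh(n^{-d})$. So a mixture of the kind used in \cite{Cover,ADK} has regret at least $d\log n-\Oh(1)$ for some $\vecw^*$. To leading order this is twice the bound of Theorem~\ref{theorem-exact}.
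\end{remark}

\subsection{Applications to Trading Strategies}

In this subsection and the next, the horizon is known. Remark~\ref{remark-horizon} gives the cost of dropping this assumption.

\begin{theorem}
\label{theorem-trading}
Suppose that the allocation function of $\MA[k]$ or $\SR[k]$ is $C^2$, with first and second partial derivatives bounded by $L$. Regret $\frac d2\log(Ln/k^2)+\Oh(d)$ is attainable if $Ln\ge k^2$, and regret $\Oh(\sqrt{Ln\log k})$ is attainable if $Ln\ge\log(ek)$.
\end{theorem}

\begin{proof}
The arguments of the allocation function are affine in the parameters, with coefficients in $[-1,1]$. Both strategies are therefore $(2,2L)$-smooth. Apply Theorem~\ref{theorem-main} with $A=2\sqrt{Ln}$, noting for the second claim that bound (a) is $\Oh(\ell A)$.
\end{proof}

\begin{remark}
In \cite{ADK} the step allocation function of $\MA[k]$ is approximated on day $t$ by a linear ramp of slope $t/2$. For $n^2\ge k$, Theorem~\ref{theorem-main} then gives regret $d\log(n^2/k)+\Oh(d)$. The ramp $x\mapsto\psi((tx+1)/2)$ rises over the same interval and makes the strategy $(2,\Oh((t+1)^2))$-smooth. For $n^{3/2}\ge k$, it gives regret $d\log(n^{3/2}/k)+\Oh(d)$.
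\end{remark}

\subsection{Applications to Portfolio Strategies}

\begin{theorem}
\label{theorem-ia}
The strategy $\IA[k]$ is $(2,m^2)$-smooth. Regret $\frac{k-1}2\log(m^3n/k^2)+\Oh(k)$ is attainable if $m^3n\ge k^2$, and regret $\Oh(\sqrt{m^3n\log k})$ is attainable if $m^3n\ge\log(ek)$.
\end{theorem}

\begin{proof}
Let $f=\IA_{ti}$ and $\vecg=(\vecv_{ti}-f(\vecw)\vecb_t)/(\vecw\cdot\vecb_t)$. Since $\vecb_t\in[1,m]^k$, we have $\|\vecg\|_\infty\le m$. A direct computation gives
\[
f(\vecw')-f(\vecw)=\big(\vecg\cdot(\vecw'-\vecw)\big)\,\frac{\vecw\cdot\vecb_t}{\vecw'\cdot\vecb_t}.
\]
The last factor is within $m\|\vecw'-\vecw\|$ of $1$, which proves smoothness. Now apply Theorem~\ref{theorem-main} with $A=\sqrt{m^3n}$.
\end{proof}

\section{Fast Computation without Log-Concavity}
\label{section-computation}

\subsection{Approximation by Sparse Parameters}

The algorithms of Theorems~\ref{theorem-main}(a) and~\ref{theorem-exact} can keep a number of accounts that is exponential in $d$. The sampling methods of \cite{KV,ADK} avoid such a cost when $\Ret_t$ is log-concave. That property is established in \cite{ADK} only for affine strategies, which leaves out $\IA[k]$ and nonlinear allocation functions.

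For small $M$, the points of $G_M$ have at most $M+1$ nonzero coordinates, and there are only polynomially many of them. Grids of sparse points are a known tool for offline optimization over a simplex \cite{KHE}. Theorem~\ref{theorem-main} makes them available for online investment.

\begin{theorem}
\label{theorem-fast}
Let $S$ be $(s,L)$-smooth with $1<s\le2$. Given $\epsilon>0$, let $M=\lceil(2C_0\ell mL/\epsilon)^{1/(s-1)}\rceil$. The deterministic algorithm $\U_M(S)$ evaluates $S_t$ at no more than $k^{(M+2)\ell}$ fixed points per day and uses $\Oh(m)$ further arithmetic operations per point. Its regret is at most $\epsilon n$ for all $n\ge2(M+2)\ell\epsilon^{-1}\log k$.
\end{theorem}

\begin{proof}
We have $|G_M|\le k^{M+2}$. Each of the two terms of (\ref{equation-main}) is at most $\epsilon n/2$.
\end{proof}

For fixed $m$, $\ell$, $L$, and $\epsilon$, the daily cost is polynomial in $k$ and independent of $t$. By Theorems~\ref{theorem-trading} and~\ref{theorem-ia}, this covers $\IA[k]$, as well as $\MA[k]$ and $\SR[k]$ with any fixed $C^2$ allocation function.

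\subsection{Limits on Efficient Computation}

Suppose now that an algorithm learns about $S_t$ only through queries, each of which returns the value and the derivatives of $S_t$ at one point of $\bbW$. In this model the exponent in Theorem~\ref{theorem-fast} has the right dependence on $\epsilon$, and the condition $s>1$ cannot be removed.

\begin{theorem}
\label{theorem-queries}
Let $m=2$, $\ell=1$, and $0<\epsilon\le c_1/4$, with $c_1$ as in Lemma~\ref{lemma-bumps}. Let $k$ be sufficiently large in terms of $s$ and $\epsilon$. Suppose that, for some $n$, a randomized algorithm makes at most $N$ queries over $n$ days and has expected regret at most $\epsilon n$ for all $(s,1)$-smooth strategies and all markets. Then
\[
N\ge k^{c\,\epsilon^{-1/(s-1)}}\quad\text{if }1<s\le2,\qquad\qquad N\ge2^{k/9}\quad\text{if }s=1 .
\]
\end{theorem}

\begin{proof}
Use the reader (\ref{equation-sparse-reader}), with $D=M$ and $\omega=c_1M^{1-s}$. Choose a word $z$ and signs $\sigma_0,\ldots,\sigma_{n-1}$ independently and uniformly at random. Let
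\[
S_t=\big(\tfrac12+\sigma_t\omega b_z,\ \tfrac12-\sigma_t\omega b_z\big),
\qquad
\vecx_t=\big(1+\tfrac12\sigma_t,\ 1-\tfrac12\sigma_t\big).
\]
By Lemma~\ref{lemma-bumps} with $\calK=\{z\}$, the strategy is $(s,1)$-smooth. A point spelling $z$ earns $1+\omega\ge e^{\omega/2}$ every day.

Consider a dummy run of the algorithm, in which all queries are answered as if $S_t=(\frac12,\frac12)$. Its portfolio on day $t$ is independent of $\sigma_t$, so its expected log-return is at most $0$. Its queries are independent of $z$.

For a fixed $\vecw$, at most one letter in each block has $\psi_{pa}(\vecw)>0$. The event $H_z(\vecw)\le M/3$ requires $z$ to agree with these letters in at least $2M/3$ blocks, so it has probability at most $2^MQ^{-2M/3}$. The real run coincides with the dummy run unless this event occurs at one of the dummy run's queries. All daily returns lie in $[\frac12,\frac32]$, and therefore
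\[
\epsilon\ge\E\,\Reg_n/n\ge\omega/2-N\,2^MQ^{-2M/3}\log3 .
\]
If $\omega\ge4\epsilon$, this gives $N\ge\frac\omega5\,2^{-M}Q^{2M/3}$.

For $s>1$, take $M=\lfloor(c_1/(4\epsilon))^{1/(s-1)}\rfloor\ge1$. Then $N\ge k^{M/2}$ for large $k$. For $s=1$, take $M=\lfloor k/8\rfloor$. Then $Q\ge8$ and $N\ge\frac{c_1}5\,2^M$, which is at least $2^{k/9}$ for large $k$.
\end{proof}

\section{Further Research}
\label{section-further}

We have given matching bounds on the regret of smooth investment strategies for a known horizon. For an unknown horizon our upper bound is larger by $\Oh(\log\log(A+3))$, and we do not know how much of this term is necessary. It also remains to identify the $\Oh(d)$ term in Theorem~\ref{theorem-main}(a), and to find the best constant in Theorem~\ref{theorem-exact} for $\ell>1$. Finally, Theorem~\ref{theorem-queries} says nothing about strategies given by explicit formulas. In particular, we leave open whether logarithmic regret against $\IA[k]$ can be achieved in time polynomial in $k$, $m$, and $n$.

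\end{document}
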